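\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Topologically rigid ReLU networks]{Shallow ReLU networks that are determined by the topology of their sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Euler characteristics of the sublevel sets of a ReLU network $F:\R^n\to\R$ with one hidden layer can determine $F$, up to an affine change of input coordinates, among all one-hidden-layer networks of no greater width. For $n\ge3$, networks that are rigid in this sense have positive measure in every sufficiently wide architecture, and they approximate any one-hidden-layer network at the cost of a factor in width that depends only on $n$. For $n\geq5$, sufficiently small Gaussian perturbations of a symmetric random initialization are rigid with probability tending to one as the width grows. For $n\ge5$ and independently initialized networks of width $m$, the Euler characteristic curves of $O(\log m)$ outputs determine, with high probability, the whole hidden hyperplane arrangement up to an affine map, among algebraically generic networks.
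\end{abstract}

\maketitle

\section{Introduction}

A feedforward ReLU neural network computes a piecewise linear (PL) function, and a fixed architecture computes only a finite-dimensional family of such functions. Grigsby, Lindsey and Masden \cite{GLM} proposed describing this family in topological terms. Bianchini and Scarselli \cite{BS} had measured a network $F$ by the Betti numbers of one sublevel set. In \cite{GLM}, the PL Morse theory of \cite{GKR} is used to follow the set $F_{\le t}=F^{-1}(-\infty,t]$ through all thresholds $t$. Its homology changes only finitely often, and each change is assigned a local complexity. Later work has bounded the Betti numbers \cite{EG} and developed a discrete Morse theory for ReLU networks \cite{BM}.

This paper asks the inverse question: how much of a network do these invariants remember? One might expect very little, since they do not change when $F$ is replaced by $F\circ h$ for a homeomorphism $h$ of $\R^n$. But consider a \emph{shallow network of width $m$},
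\begin{equation}\label{eq:net}
F=a_0+\sum_{i=1}^m a_i\,\sigma(\ell_i),\qquad \sigma(t)=\max(t,0),\quad \ell_i:\R^n\to\R\text{ affine}.
\end{equation}
For fixed $n$ it has $O(m)$ parameters, and it can have on the order of $m^n$ critical values. These values must then satisfy many algebraic relations. We show that the relations can be strong enough to recover the network.

Define the \emph{spectrum} $\Sp(F)$ to be the finite set of thresholds across which the Euler characteristic $\chi(F_{\le t})$ changes parity. It can be read off from the Euler characteristic curve $t\mapsto\chi(F_{\le t})$, from the total Betti number as a function of $t$, or from the persistence barcode. Call a shallow network $F$ of width $m$ \emph{rigid} if every shallow network $G$ of width at most $m$ with $\Sp(F)\subseteq\Sp(G)$ satisfies $F=G\circ A$ for an affine automorphism $A$ of $\R^n$. No genericity is assumed of $G$. Informally:

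\medskip
\emph{A rigid network is determined, among shallow networks with no more neurons, by one integer-valued step function of one variable. If such a network is obtained from it by a homeomorphism of the input space, then it is also obtained by an affine map.}
\medskip

Not every network is rigid. If all $a_i$ are positive, for example, then $F$ is convex and its spectrum has at most one point. Our first result is that rigid networks are nevertheless everywhere.

\begin{theorem}\label{t:dense}
For $n\ge3$ there is a constant $C_n=O(n^{11})$ with the following property. Let $F_0$ be a shallow network on $\R^n$ of width $m_0\ge1$, let $X\subset\R^n$ be compact, and let $\epsilon>0$. For every $m\ge C_nm_0$ there is a nonempty open set of parameters of width $m$ whose networks are all within $\epsilon$ of $F_0$ on $X$, and are rigid for almost every parameter in the set.
\end{theorem}

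By universal approximation, every continuous function on $\R^n$, $n\geq3$, is therefore a locally uniform limit of rigid networks.

Rigidity also arises without design. By a \emph{random hidden layer} we mean independent functions $\ell_i(x)=w_i\cdot x+b_i$, $1\le i\le m$, with $w_i$ uniform on the unit sphere and $b_i$ independently uniform on $[-1,1]$. The associated \emph{symmetric initialization} is the network $\sum_i(\sigma(\ell_i)-\sigma(\ell_i))$ of width $2m$. Doubling the neurons in this way is a standard device for starting training at the zero function \cite{COB,ZXLM}.

\begin{theorem}\label{t:sym}
Let $n\ge5$. Let $F_{m,\epsilon}$ be obtained from the symmetric initialization by adding independent $N(0,\epsilon^2)$ noise to every weight and bias. Then
\[
\lim_{m\to\infty}\ \liminf_{\epsilon\to0}\ \Prob(F_{m,\epsilon}\text{ is rigid})=1 .
\]
\end{theorem}

For independent output weights we recover hyperplanes rather than the whole function, and we compare only with generic networks, but these may have any width. Call \eqref{eq:net} \emph{very generic} if $a_0$ and the coefficients of the functions $a_i\ell_i$ are algebraically independent over $\Q$. This excludes a null set of parameters.

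\begin{theorem}\label{t:iid}
For $n\ge5$ there are $c,C>0$ with the following property. Let $F_1,\dots,F_p$ share a random hidden layer of width $m$ and have independent standard Gaussian output weights and biases. Call $(G_1,\dots,G_p)$ a competitor if the $G_r$ are very generic shallow networks that share a hidden layer, of any width, and $\Sp(G_r)=\Sp(F_r)$ for all $r$.
\begin{enumerate}
\item Suppose $p\ge C\log m$. With probability tending to $1$ as $m\to\infty$, for every competitor there is an affine automorphism carrying all $m$ hyperplanes $\{\ell_i=0\}$ to hyperplanes of the competitor.
\item Suppose $p=1$ and $m$ is large. With probability at least $c$, for every competitor there is an affine automorphism that does so for at least $cm$ of the hyperplanes.
\end{enumerate}
\end{theorem}

Existing identifiability theorems for ReLU networks \cite{RK,GLR,GM} start from the function and recover the parameters. Here the function is unknown, and we are not told where any of its values is attained. In topological data analysis, a shape can be recovered from the Euler characteristic curves of many height functions \cite{CMT}, while a single barcode usually has a large fiber \cite{Curry,LT}. The closest result we know is due to Beers, Harrington, Leygonie, Lim and Theran \cite{BHLLT}: a generic point cloud is determined by its Vietoris--Rips barcode when an associated graph is globally rigid. It rests on the theorem of Gortler, Theran and Thurston on unlabeled distances \cite{GTT}, which extends that of Boutin and Kemper \cite{BK}.

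Critical values of networks are not distances, so those theorems do not apply. We do borrow three ideas from rigidity theory: comparing tangent spaces at generic points \cite{Connelly}, counting dimensions to show that a competitor must be generic \cite{GTT}, and deriving rigidity from high connectivity by a randomized dimension count \cite{Villanyi}.

The main step is Proposition \ref{p:local}. When one hyperplane of a grid of critical vertices is varied, the first-order changes in the critical values on it form a space of bilinear functions. In a competitor, the same space is a product of two function spaces, one of which consists of the coordinates of the competitor's vertices. Unique factorization then shows that these vertices form a projective image of the grid, and a rationality argument shows that the image is affine. Section \ref{s:global} proves that overlapping grids share one affine map, which gives a combinatorial criterion for rigidity (Theorem \ref{t:criterion}). Sections \ref{s:dense} and \ref{s:random} produce the grids.

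All of our results concern one hidden layer and exact real thresholds. We claim neither stability under noise nor an efficient algorithm, and the constants are far from practical sizes. We do not treat deeper networks or $n\le2$.

\tableofcontents

\section{Preliminaries}

Throughout, $n\ge3$, and $\A$ is the $(n+1)$-dimensional space of affine functions on $\R^n$. For a network \eqref{eq:net}, put $u_i=a_i\ell_i$ and $H_i=\{\ell_i=0\}$. Neurons with constant $u_i$ are absorbed into $a_0$. The hyperplanes $H_i$ cut $\R^n$ into the cells of the canonical polyhedral complex $\mathcal C(F)$. As in \cite{GLM}, a cell is \emph{flat} if $F$ is constant on it, and the values of $F$ on flat cells are its \emph{nontransversal thresholds}. In particular, the value at any vertex is a nontransversal threshold.

\subsection{Algebraic independence and derivations}

All fields are subfields of $\R$, and $\trdeg$ denotes transcendence degree over $\Q$. \emph{Independent over $\K$} means algebraically independent over $\K$. In this context an affine function stands for its $n+1$ coefficients, and a hyperplane for the $n$ coefficients of a normalized equation.

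\begin{lemma}\label{l:delete}
Let $Z_1,\dots,Z_r$ be finite tuples that are jointly independent over $\Q$, and let $\trdeg\K\le d$. For all but at most $d$ indices $i$, the tuple $Z_i$ is independent over $\K(Z_1,\dots,Z_{i-1})$. In particular, these tuples are jointly independent over $\K$.
\end{lemma}

\begin{proof}
Go through the entries in order, and discard each one that is algebraic over $\K$ and its predecessors. What remains is a transcendence basis of $\K(Z_1,\dots,Z_r)$ over $\K$. So at most $d$ entries were discarded.
\end{proof}

A \emph{derivation} is an additive map $\partial:\R\to\R$ satisfying the Leibniz rule. It acts on $\A$ coefficientwise. We use two standard facts \cite[Ch.~VIII]{Lang}. A derivation that vanishes on $\K$ vanishes on all numbers algebraic over $\K$. On a set that is independent over $\K$, a derivation vanishing on $\K$ can take arbitrary prescribed values.

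\subsection{Vertices and multipliers}

Let $x$ be a vertex of a very generic network $F$. Put $S(x)=\{i:\ell_i(x)=0\}$, which has $n$ elements, and $I(x)=\{i:\ell_i(x)>0\}$. Call $x$ \emph{live} if $I(x)\ne\emptyset$. The \emph{multiplier} $\lambda(x)\in\R^m$ is the unique vector that equals $1$ on $I(x)$, vanishes off $I(x)\cup S(x)$, and satisfies $\sum_i\lambda_i(x)\nabla u_i=0$. Near $x$,
\begin{equation}\label{eq:local}
F=F(x)+\sum_{i\in S(x)}\bigl(\mathbf 1_{\ell_i>0}-\lambda_i(x)\bigr)u_i .
\end{equation}
If $x$ is live, the entries $\lambda_i(x)$, $i\in S(x)$, are the coordinates of $-\sum_{i\in I(x)}\nabla u_i$ in the basis $(\nabla u_i)_{i\in S(x)}$. They are therefore independent over $\Q$.

Apply a derivation to $F(x)=a_0+\sum_i\lambda_i(x)u_i(x)$. The terms containing $\partial\lambda_i$ vanish, because $\lambda_i$ is rational or $u_i(x)=0$. The terms containing $\partial x$ cancel, by the definition of $\lambda$. Hence
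\begin{equation}\label{eq:der}
\partial\bigl(F(x)\bigr)=\partial a_0+\sum_i\lambda_i(x)\,(\partial u_i)(x).
\end{equation}

For a set $U$ of vertices, let $Q(U)$ be the smallest subspace of $\Q^m$ whose real span contains $\lambda(x)$ for all $x\in U$.

\begin{lemma}\label{l:Q}
Let $F$ be very generic.
\begin{enumerate}
\item Live vertices have distinct values, and none of these is $a_0$.
\item If $x$ is live, then $Q(\{x\})$ contains the $i$th basis vector for each $i\in S(x)$.
\item $\dim Q(U)\le(n+1)\trdeg\Q(F(U))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi\in\Q^m$, take a derivation with $\partial a_0=0$ and with $\partial u_i$ equal to the constant function $\phi_i$. It sends $F(x)$ to $\langle\phi,\lambda(x)\rangle$. So $F(x)=F(y)$ implies $\lambda(x)=\lambda(y)$, and $F(x)=a_0$ implies $\lambda(x)=0$. For live $x$, the irrational entries of $\lambda(x)$ are exactly those in $S(x)$, which gives (1). They are independent, so a rational vector orthogonal to $\lambda(x)$ vanishes on $S(x)$, which gives (2).

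For (3), add the vertices one at a time. Each increases $\dim Q$ by at most $n+1$. If $x$ increases it at all, some $\phi\in\Q^m$ is orthogonal to the earlier multipliers and not to $\lambda(x)$. The derivation above then shows that $F(x)$ is transcendental over the earlier values.
\end{proof}

\begin{lemma}\label{l:flat}
Let $Z$ be a set of vertices of a very generic network, and suppose its affine hull $Y$ satisfies $1\le\dim Y\le n-1$. If $Z$ is not covered by $n^2$ proper affine subspaces of $Y$, then $Y$ is an intersection of hyperplanes of the network.
\end{lemma}

\begin{proof}
Choose at most $n$ vertices in $Z$ that span $Y$. Let $R$ be the set of the at most $n^2$ hyperplanes through them, and let $\K$ be the field generated by $R$. Some $z\in Z$ lies only on those members of $R$ that contain $Y$. Let $Y'\supseteq Y$ be their intersection. The other hyperplanes through $z$ are independent over $\K$, so $z$ is a generic point of $Y'$ over $\K$. Since $Y$ is defined over $\K$ and contains $z$, we have $Y=Y'$.
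\end{proof}

\subsection{Critical vertices and the spectrum}

A vertex lying on exactly $n$ hyperplanes is \emph{critical} if $F$ has a strict local extremum there along each of the $n$ lines of the arrangement through it; compare \cite{BM}. Such a vertex is PL nondegenerate-critical in the sense of \cite{GKR,GLM}. A critical vertex is live, and it persists under small changes of the parameters.

\begin{lemma}\label{l:spec}
Let $F$ be a shallow network.
\begin{enumerate}
\item Every point of $\Sp(F)$ is a nontransversal threshold, and every nontransversal threshold lies in $\Q(a_0,u_1,\dots,u_m)$.
\item If $F$ is very generic and has more than one nontransversal threshold, then each of them is the value at a vertex.
\item If $F$ is very generic, its value at each critical vertex lies in $\Sp(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a version of Banchoff's count \cite{Banchoff}. If $t$ is transversal, then $F$ is a local coordinate at each point of $F^{-1}(t)$. So $F_{\le t}$ is a manifold with boundary, with interior $F_{<t}$. Poincar\'e duality and the additivity of the compactly supported Euler characteristic give
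\[
\chi(F_{\le t})=(-1)^n\chi_c(F_{<t})=(-1)^n\sum_{C:\ \inf_CF<t}(-1)^{\dim C},
\]
where $C$ runs over the nonempty cells. A finite infimum on a cell is attained on a flat face, which proves the first claim of (1). The affine hull of a flat cell is cut out by equations $u_i=0$, and the value on the cell is the constant value there of $a_0$ plus a sum of $u_i$. This proves the second claim.

If $m\geq n$, every cell of a very generic network has a vertex. If $m<n$, no neuron is active on a flat cell, so the only nontransversal threshold is $a_0$. This proves (2).

Let $x$ be critical. No other vertex has the value $F(x)$, and by \eqref{eq:local} no edge at $x$ is flat. So the cells with infimum $F(x)$ are the cells at $x$ all of whose edges at $x$ ascend. Their number is $3^k$, where $k$ is the number of lines along which $x$ is a minimum. This is odd, which proves (3).
\end{proof}

\section{A large grid of critical vertices is determined by its values}\label{s:local}

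Fix the constants
\begin{gather*}
\kappa=1000n^3,\qquad \nu=2000n^2,\qquad d=2n(n+1)(\nu+3)+n+1,\\
N=d+(n+1)^2(2n+4)d,\qquad \tau=2(n\nu N+\nu+5)=O(n^{10}).
\end{gather*}

\begin{definition}
A \emph{grid} in $F$ consists of $n$ disjoint lists of neurons $(j,1),\dots,(j,t_j)$, $1\le j\le n$, and signs $\varepsilon_{j,r}=\pm1$, with the following properties.
\begin{itemize}
\item For each $v\in\prod_j[t_j]$, the hyperplanes $H_{1,v_1},\dots,H_{n,v_n}$ meet in a single point $x_v$.
\item $\sgn\ell_{j,r}(x_v)=\varepsilon_{j,r}\sgn(v_j-r)$ for all $j,r,v$.
\item Each neuron outside the lists has the same nonzero sign at all $x_v$.
\end{itemize}
The grid is \emph{large} if all $t_j\ge\tau$, and \emph{critical} if all $x_v$ are critical.
\end{definition}

The goal of this section is the following.

\begin{proposition}\label{p:local}
Let $F$ and $G$ be very generic networks of any widths. Suppose that $F$ has a large critical grid and that every $F(x_v)$ is a nontransversal threshold of $G$. Let $E_j\subset[t_j]$ be sets of at most three indices each. Then there are sets $B_j\supset E_j$ with $|B_j\setminus E_j|=\nu$, and an affine automorphism $A$, such that
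\begin{enumerate}
\item $AH_{j,s}$ is a hyperplane of $G$ for all $j$ and all $s\in B_j$, and
\item $G(Ax_v)=F(x_v)$ for all $v\in\prod_jB_j\setminus\prod_jE_j$.
\end{enumerate}
\end{proposition}

Primed symbols refer to $G$. The values $f_v=F(x_v)$ are distinct. By Lemma \ref{l:spec} we can choose distinct vertices $x'_v$ of $G$ with $G(x'_v)=f_v$, and all but at most one of them are live. Let $\lambda'_v$ be the multiplier of $x'_v$. For a set $U$ of indices $v$, write $Q'(U)$ for the space $Q(\{x'_v:v\in U\})$ formed in $G$. Put $\hat x=(x,1)\in\R^{n+1}$.

\subsection{Coordinates on a grid}

Put $P_{j,s}=\sum_{r<s}\varepsilon_{j,r}u_{j,r}$. Let $P_0$ be the sum of $a_0$, the $u_i$ of the active neurons outside the lists, and the $u_{j,r}$ with $\varepsilon_{j,r}=-1$. Then
\[
f_v=\Bigl(P_0+\sum_jP_{j,v_j}\Bigr)(x_v).
\]
So $f_v$ lies in the field generated by $P_0$ and the \emph{blocks} $Z_{j,v_j}$, where $Z_{j,s}=(P_{j,s},u_{j,s})$. Each block has $2(n+1)$ entries. The blocks with $s$ even are jointly independent over $\Q$, because $P_{j,s}$ is the first of them to involve $u_{j,s-1}$.

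Define $\mu^v\in\R^n$ by requiring $P_0+\sum_j(P_{j,v_j}+\mu^v_ju_{j,v_j})$ to be a constant function. As in \eqref{eq:der},
\begin{equation}\label{eq:derF}
\partial f_v=\Bigl(\partial P_0+\sum_j\bigl(\partial P_{j,v_j}+\mu_j^v\,\partial u_{j,v_j}\bigr)\Bigr)(x_v).
\end{equation}

We will also use the following observation.

\begin{itemize}
\item[$(\dagger)$] Let $Y$ be an intersection of hyperplanes from distinct lists, and pick $\nu$ hyperplanes from each remaining list. A polynomial on $Y$ of degree less than $\nu$ that vanishes at the resulting vertices is zero.
\end{itemize}
Indeed, by induction on $\dim Y$, it vanishes on $\nu$ distinct hyperplanes of $Y$.

\subsection{Slices}

Fix $j$. For each $k\ne j$ fix a set $B_k$ of at most $\nu+3$ indices, at least $\nu$ of them even. For $s\in[t_j]$, define the \emph{slice}
\[
\Sigma_s=\{v:v_j=s,\ v_k\in B_k\text{ for }k\ne j\}.
\]
Write $H=H_{j,s}$, and use $n-1$ of the standard coordinates as coordinates on $H$. We evaluate a polynomial in $(\mu,x)\in\R\times H$ on $\Sigma_s$ by substituting $(\mu_j^v,x_v)$. Let $\W$ be the $2n$-dimensional space of polynomials $p(x)+\mu q(x)$, with $p$ and $q$ affine on $H$.

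\begin{lemma}\label{l:dense}
Suppose the coefficients of a polynomial on $\R\times H$ generate a field of transcendence degree at most $8n$. If the polynomial takes only rational values on $\Sigma_s$, then it is constant. In particular, $\W$ restricts injectively to $\Sigma_s$.
\end{lemma}

\begin{proof}
Let $\K$ be generated by the coefficients, $P_0$ and $Z_{j,s}$. Then $\trdeg\K<\nu$. By Lemma \ref{l:delete}, some $v\in\Sigma_s$ has its blocks $Z_{k,v_k}$, $k\ne j$, jointly independent over $\K$. The point $x_v$ is then generic in $H$ over $\K$. Given the $u_{k,v_k}$, the number $\mu_j^v$ is a nonconstant affine function of the gradients $\nabla P_{k,v_k}$. So $(\mu^v_j,x_v)$ is generic in $\R\times H$ over $\K$, and no nonconstant polynomial over $\K$ has a rational value there.
\end{proof}

The next lemma computes one space of derivatives in two ways, once in $F$ and once in $G$.

\begin{lemma}\label{l:slice}
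Let $U$ be a set of indices $v$ with $\trdeg\Q(f_v:v\in U)\le d$. For all but at most $N$ even $s$, there is a rational subspace $Q\supseteq Q'(U)$ such that
\begin{equation}\label{eq:product}
\W|_{\Sigma_s}=\operatorname{span}_\R\bigl\{\,v\mapsto\langle\phi,\lambda'_v\rangle\,g(x'_v)\ :\ \phi\in Q^\perp,\ g\in\A\,\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that more than $N$ even indices fail. Let $\K$ be generated by $a_0'$, $P_0$ and the blocks $Z_{k,r}$ with $k\ne j$ and $r\in B_k$. Then $\trdeg\K\le d$. For a rational vector $q$, put $u'_q=\sum_iq_iu_i'$. We choose failing indices $s_1,\dots,s_{d+1}$ inductively, and set
\[
Q_r=Q'(U\cup\Sigma_{s_1}\cup\dots\cup\Sigma_{s_r}),\qquad \K_r=\K(u'_q:q\in Q_r).
\]
For $r\le d$, the values on $U\cup\Sigma_{s_1}\cup\dots\cup\Sigma_{s_r}$ have transcendence degree at most $2d+2(n+1)r\le(2n+4)d$. By Lemma \ref{l:Q}(3), $\trdeg\K_r\le N$. By Lemma \ref{l:delete}, we can choose the failing index $s_{r+1}$ so that $Z_{j,s_{r+1}}$ is independent over $\K_r$.

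Choose a basis of $Q_0$, and extend it successively to bases of $Q_1,\dots,Q_{d+1}$. The corresponding functions $u'_q$ are independent over $\Q$. By Lemma \ref{l:delete}, there is an $r\ge1$ for which those added at step $r$ are independent over $\K_{r-1}$.

Put $s=s_r$, and consider all vectors $(\partial f_v)_{v\in\Sigma_s}$, where $\partial$ vanishes on $\K_{r-1}$. By \eqref{eq:derF},
\[
\partial f_v=(\partial P_{j,s}+\mu^v_j\,\partial u_{j,s})(x_v).
\]
Both $\partial P_{j,s}$ and $\partial u_{j,s}$ are arbitrary, so these vectors form $\W|_{\Sigma_s}$.

On the other hand, $q\mapsto\partial u'_q$ is an arbitrary $\Q$-linear map $Q_r\to\A$ vanishing on $Q_{r-1}$. For $v\in\Sigma_s$, the vector $\lambda'_v$ lies in the real span of $Q_r$. By \eqref{eq:der} for $G$, the same vectors therefore form the right side of \eqref{eq:product} with $Q=Q_{r-1}$. So $s$ does not fail, a contradiction.
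\end{proof}

Let $\hat H\subset\R^{n+1}$ be the linear span of $\{\hat x:x\in H\}$.

\begin{lemma}\label{l:proj}
If \eqref{eq:product} holds, there is an injective linear map $T_H:\hat H\to\R^{n+1}$ such that $T_H\hat x_v$ is a nonzero multiple of $\hat x'_v$ for all $v\in\Sigma_s$. If $h(x)$ denotes the last coordinate of $T_H\hat x$, then the functions $v\mapsto\langle\phi,\lambda'_v\rangle$, $\phi\in Q^\perp$, have the same real span on $\Sigma_s$ as $h$ and $\mu h$.
\end{lemma}

\begin{proof}
Let $(\phi_a)$ be a basis of $Q^\perp$. Let $W_{ab}\in\W$ be the polynomial that restricts to $\langle\phi_a,\lambda'_v\rangle(\hat x'_v)_b$. The $W_{ab}$ span $\W$. Their $2\times2$ minors vanish on $\Sigma_s$, and hence vanish identically by Lemma \ref{l:dense}. Unique factorization gives polynomials $\alpha_a,\beta_b$ with $W_{ab}=\alpha_a\beta_b$. The degrees of the vectors $\alpha$ and $\beta$ in $\mu$ add up to $1$, and so do their degrees in $x$. Since $1\in\W$, the vector $\beta(\mu_j^v,x_v)$ is nonzero for each $v\in\Sigma_s$, and it is a multiple of $\hat x'_v$.

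Suppose $\beta$ does not involve $x$. Then the vertices $x'_v$, $v\in\Sigma_s$, are collinear. Each lies on a hyperplane of $G$ transverse to their line, and these hyperplanes are distinct. Lemma \ref{l:Q}(2) gives $\dim Q'(\Sigma_s)\ge\nu^{n-1}-1$, whereas Lemma \ref{l:Q}(3) gives $\dim Q'(\Sigma_s)\le(n+1)d$. This is impossible for $n\ge3$.

Suppose $\beta$ involves both $x$ and $\mu$. Then $\alpha$ is constant, and $2n=\dim\W\le n+1$, which is also impossible.

So $\beta$ is an affine function of $x$, and $\alpha$ is an affine function of $\mu$. Their products span a space of dimension $2n$. Hence the $\beta_b$ span all affine functions on $H$, and the $\alpha_a$ span $\{1,\mu\}$. Take $T_H\hat x=\beta(x)$. The last claim follows from $W_{a,n+1}=\alpha_ah$.
\end{proof}

\subsection{Proof of Proposition \ref{p:local}}

\emph{Step 1: choosing the sets $B_j$.} In each list choose $\nu$ even indices outside $E_j$, uniformly at random without replacement. Call these indices and their hyperplanes \emph{free}. Let $B_j$ consist of $E_j$ and the free indices, and put $B=\prod_jB_j$.

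Condition on all choices except one, say $s$ in list $j$. This fixes the sets $B_k$, $k\ne j$, and the set $U=B\setminus\Sigma_s$, whose values have transcendence degree at most $d$. The index $s$ is uniform among more than $n\nu N$ possibilities. So Lemma \ref{l:slice} fails for it with probability less than $1/(n\nu)$. We can therefore fix $B$ so that every free slice $\Sigma_s$ satisfies \eqref{eq:product} with some $Q\supseteq Q'(B\setminus\Sigma_s)$. Lemma \ref{l:proj} provides a map $T_H$ for each free hyperplane $H$.

\emph{Step 2: the maps $T_H$ come from one linear map.} Let $H_1,H_2$ be free hyperplanes from different lists. The quadratic function $T_{H_1}\hat x\wedge T_{H_2}\hat x$ on $H_1\cap H_2$ vanishes at the vertices of $B$ there, so it is zero by $(\dagger)$. Injective linear maps that are pointwise proportional are proportional. Thus $T_{H_1}$ and $T_{H_2}$ agree on $\hat H_1\cap\hat H_2$ up to a nonzero scalar.

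Take $H_1,H_2$ from the first two lists, and rescale so that the two maps agree there. They then define a linear map $T$ on $\hat H_1+\hat H_2=\R^{n+1}$. Let $H_3$ be a free hyperplane from a third list. Then $T$ is a multiple of $T_{H_3}$ on $\hat H_3\cap\hat H_1$ and on $\hat H_3\cap\hat H_2$. These two subspaces span $\hat H_3$ and have nonzero intersection, so $T$ is a nonzero multiple of $T_{H_3}$ on $\hat H_3$. The same argument, starting from $H_2,H_3$ or from $H_1,H_3$, handles the first two lists.

Let $h(x)$ be the last coordinate of $T\hat x$. We have shown that
\begin{equation}\label{eq:T}
T\hat x_v=h(x_v)\,\hat x'_v\ne0\qquad\text{for every $v\in B$ with a free coordinate.}
\end{equation}

\emph{Step 3: $T$ is invertible and matches hyperplanes.} Let $v$ have all its coordinates free. Each of the $n$ grid lines through $x_v$ lies in a free hyperplane, on which $T$ is injective, and carries at least $\nu>n^2$ vertices of $B$. By Lemma \ref{l:flat}, its image is a line of the arrangement of $G$ through $x'_v$. Any two of the grid lines lie in a common free hyperplane, since $n\ge3$, so their images are distinct. The images are therefore all $n$ lines of $G$ through $x'_v$. These span $\R^n$, so $T$ is invertible.

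Now let $s\in B_j$ be arbitrary. By $(\dagger)$, the vertices on $H_{j,s}$ whose other coordinates are free are not covered by $n^2$ proper affine subspaces. By \eqref{eq:T} and Lemma \ref{l:flat}, the projective transformation defined by $T$ sends $H_{j,s}$ to a hyperplane of $G$.

\emph{Step 4: the transformation is affine.} Let $\Sigma_s$ be a free slice in list $j$, with subspace $Q$. For $v\in\Sigma_s$, the hyperplanes through $x'_v$ are the images of the $H_{k,v_k}$. For $k\ne j$, this image also passes through a live vertex indexed by $B\setminus\Sigma_s$. By Lemma \ref{l:Q}(2), every $\phi\in Q^\perp$ vanishes in the corresponding coordinate.

The functions $\langle\phi,\lambda'_v\rangle$ span a plane. So we can choose a rational $\phi\in Q^\perp$ that gives a nonzero function and that also vanishes in the coordinate of the image of $H_{j,s}$. Then $\langle\phi,\lambda'_v\rangle$ is a sum of entries of $\phi$, so it is rational for all $v\in\Sigma_s$. By Lemma \ref{l:proj} it equals $(\gamma_0+\gamma_1\mu)h$ for some $\gamma_0,\gamma_1\in\R$. By Lemma \ref{l:dense} this polynomial is a nonzero constant, so $h$ is constant on $H_{j,s}$.

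Thus the affine function $h$ is constant on two nonparallel hyperplanes, and so it is constant. Hence $T$ defines an affine automorphism $A$. Step 3 gives (1), and \eqref{eq:T} gives (2). \qed

\section{Highly connected families of grids force rigidity}\label{s:global}

\subsection{Overlapping affine maps}

Let $\mathcal A$ and $\mathcal A'$ be the hyperplane arrangements of two very generic networks, with $|\mathcal A|=m$. An affine automorphism $A$ \emph{matches} $H\in\mathcal A$ if $AH\in\mathcal A'$. Note that $A$ is determined by $n+1$ pairs $(H,AH)$, and is defined over the field they generate.

\begin{lemma}\label{l:share}
Every nonempty finite set of affine automorphisms has a member that matches at most $\kappa$ hyperplanes also matched by other members.
\end{lemma}

\begin{proof}
Let the set have $r$ members, and call $H\in\mathcal A$ \emph{shared} if two of them match it. Form a bipartite multigraph with an edge from $H$ to $AH$, colored $A$, whenever $H$ is shared and $A$ matches it. Let $V$ be the set of endpoints of edges. The edges of each color are disjoint. It suffices to show that there are at most $\kappa r$ edges. We first prove the following.

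\begin{itemize}
\item[$(*)$] If all colors in a subgraph are defined over a field $\K$ with $\trdeg\K\le e$, then at most $6e$ vertices lie in components of that subgraph with more than one edge.
\end{itemize}

By Lemma \ref{l:delete}, we can mark at most $e$ hyperplanes on each side so that the unmarked ones on that side are independent over $\K$. Two hyperplanes in one component are related by an affine map defined over $\K$. So each component has at most one unmarked vertex on each side. A component with no marked vertex has at most one edge, since two parallel edges would give a nontrivial map over $\K$ fixing a hyperplane that is generic over $\K$. Hence at most $2e$ components have more than one edge, and they contain at most $2e+4e$ vertices. This proves $(*)$.

Applied to the whole graph, $(*)$ gives $|V|\le6n(n+1)r$. Put $\kappa_0=676n^2(n+1)$. Repeatedly delete a vertex of degree at most $1$, or all edges of a color that has at most $\kappa_0$ edges left. If this exhausts the graph, it had at most $|V|+\kappa_0r\le\kappa r$ edges, as required.

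Otherwise we reach a subgraph, on a vertex set $V'\neq\emptyset$, in which every vertex has degree at least $2$ and every color present has more than $\kappa_0$ edges. Select each vertex of $V'$ independently with probability $1/(13n)$, and let $\K$ be generated by the selected hyperplanes. Then $\E\trdeg\K\le|V'|/13$.

For each color, the number of edges with both ends selected is binomial with mean at least $4(n+1)$. By Chebyshev's inequality it is at least $n+1$ with probability at least $8/9$, and in that case the color is defined over $\K$. So each vertex has two edges with colors defined over $\K$ with probability at least $7/9$. Apply $(*)$ to the edges with such colors and take expectations. This gives $7|V'|/9\le6|V'|/13$, which is false.
\end{proof}

Call an affine automorphism \emph{heavy} if it matches at least $2\kappa=n\nu$ hyperplanes. There are finitely many heavy maps.

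\begin{proposition}\label{p:glue}
Let $\Gamma$ be a graph on $\mathcal A$ with $e\ge1$ edges. Suppose that the two ends of each edge are matched by a common heavy map.
\begin{enumerate}
\item Some heavy map matches at least $e/m$ hyperplanes.
\item If $\Gamma$ is $(\kappa+1)$-connected, there is exactly one heavy map, and it matches all of $\mathcal A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M_1,M_2,\dots$ be the sets matched by the heavy maps. By Lemma \ref{l:share} we can order them so that each has at most $\kappa$ elements in the union of the later ones. At least half of each $M_i$ then lies in no later set. So $\sum|M_i|\le2m$, and $e\le\frac12\sum|M_i|^2\le m\max|M_i|$. This proves (1).

For (2), delete from $\Gamma$ the at most $\kappa$ elements of $M_1$ that lie in other sets. The rest of $M_1$ is nonempty, and all its neighbors lie in $M_1$. By connectivity, $M_1=\mathcal A$. Any other heavy map would then share more than $\kappa$ hyperplanes with the first.
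\end{proof}

\subsection{A criterion for rigidity}

The \emph{link graph} of $F$ joins two hyperplanes if they belong to a common large critical grid. A hyperplane is \emph{interior} if, in some large critical grid, it belongs to a list and is neither first nor last in that list.

\begin{theorem}\label{t:criterion}
Let $F$ be a very generic shallow network on $\R^n$, $n\ge3$. If its link graph is $(\kappa+1)$-connected and every hyperplane is interior, then $F$ is rigid.
\end{theorem}

\begin{proof}
Let $m$ be the width of $F$, and let $\mathcal V$ be the set of its values at critical vertices. By Lemma \ref{l:spec}, $\mathcal V\subseteq\Sp(F)$.

\emph{Step 1: very generic competitors.} Let $G$ be very generic of width at most $m$, and suppose that $\mathcal V$ consists of nontransversal thresholds of $G$. By Propositions \ref{p:local} and \ref{p:glue}, there is a unique heavy map $A$, and it matches every hyperplane of $F$. So $G\circ A$ and $F$ have the same hyperplanes, and $G\circ A-F$ is the sum of an affine function and some $\sum_i\gamma_i|\ell_i|$.

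Write $H_i=H_{j,s}$ in a large critical grid where it is interior. Apply Proposition \ref{p:local} with $E_j=\{s-1,s,s+1\}$. The resulting map is heavy, so it is $A$. Hence $G\circ A-F$ vanishes at three consecutive vertices of a grid line. The only hyperplane that crosses the open segment between the outer two is $H_i$, so $\gamma_i=0$. Thus $G\circ A-F$ is affine. It vanishes on an affinely spanning set of grid vertices, so it is zero.

\emph{Step 2: $\trdeg\Q(\mathcal V)\ge(m-n)(n+1)+1$.} Keep the signs of the $a_i$ fixed, and use $(a_0,u_1,\dots,u_m)$ as parameters. Near the parameter $\theta$ of $F$, the values at the critical vertices of $F$ extend to rational functions over $\Q$. Since the coordinates of $\theta$ are independent, the Jacobian of these functions has maximal rank at $\theta$, equal to $\rho=\trdeg\Q(\mathcal V)$. Their fiber through $\theta$ is locally a connected analytic manifold of dimension $m(n+1)+1-\rho$.

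A nonzero polynomial over $\Q$ does not vanish at $\theta$, so it vanishes only on a null subset of this manifold. Almost every point of the manifold is therefore very generic, and by Step 1 represents a function $F\circ A^{-1}$. The function determines the $u_i$ up to order and sign, and these then determine $a_0$. So such points lie in a semialgebraic set of dimension at most $n(n+1)$. Hence $m(n+1)+1-\rho\le n(n+1)$.

\emph{Step 3: arbitrary competitors.} Let $G$ have width $m'\le m$, with $\Sp(F)\subseteq\Sp(G)$. Let $r$ be the rank of the gradients $\nabla u'_i$. After an affine change of coordinates, $r$ of the $u'_i$ are coordinate functions and the others involve only those coordinates. By Lemma \ref{l:spec}(1), $\mathcal V$ lies in the field generated by the remaining $(m'-r)(r+1)+1$ parameters.

Since $m>2n$, Step 2 forces $m'=m$ and $r=n$, and forces these parameters to be independent. Compose $G$ with an affine automorphism whose $n(n+1)$ coefficients are independent over them. The new parameters generate a field of transcendence degree $m(n+1)+1$. So the new network is very generic, and Step 1 applies to it.
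\end{proof}

\section{Rigid networks are dense}\label{s:dense}

The conditions on grids in Theorem \ref{t:criterion} are open conditions on the parameters. To prove Theorem \ref{t:dense} it therefore suffices to build one network near $F_0$ that satisfies them, whether or not it is very generic. We replace each neuron by a thin, steep zigzag.

\begin{proof}[Proof of Theorem \ref{t:dense}]
We treat every $m\ge(\tau+3)(m_0+2n+5)$. Add two neurons with tiny output weights so that some neuron is active at every point, and perturb the result to be very generic. The gradient is then nonzero on every $n$-cell.

Choose a line that crosses all hyperplanes at distinct points and along which the slope is never zero. We may add one more neuron, inactive on $X$ and at all these crossings, that reverses the slope at one end of the line. By doing so or not, we arrange that the number of sign changes of the slope along the line has the parity of $m$. Call this network $F_0$ again, and call its at most $m_0+3$ hyperplanes \emph{old}.

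Let $\gamma$ be a segment of the line with all the crossings in its interior. Let $\gamma'$ be a segment inside an $n$-cell, on which $F_0$ is nonconstant, such that the lines of $\gamma$ and $\gamma'$ are skew. Choose $2n+2$ \emph{new} hyperplanes:
\begin{itemize}
\item $n-1$ independent ones that contain $\gamma$ and cross the interior of $\gamma'$;
\item $n-1$ independent ones that contain $\gamma'$ and cross the interior of $\gamma$;
\item for each of the four endpoints, one that crosses its segment at that endpoint and crosses the interior of the other segment.
\end{itemize}
Make all crossing points on each segment distinct. Co-orient each new hyperplane so that $F_0$ decreases along either segment where that segment crosses it in the positive direction. For the last four hyperplanes this asks for a normal vector that is orthogonal to the chord between the two crossing points and positive on the two descent directions. Such a vector exists because the lines are skew.

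Regard each new hyperplane as a neuron with output weight $0$. Replace every neuron $a\sigma(\ell)$, old or new, by $\psi(\ell)$, where $\psi$ is PL and agrees with $a\sigma$ outside $[-\rho,\rho]$. We require $\psi$ to have at least $\tau+2$ breakpoints in this interval, with slopes alternately $M$ and $-M$ between them. Choose the first and last of these slopes so that, along a segment crossing the hyperplane, their signs are opposite to those of the adjacent slopes of $F_0$. An old hyperplane is crossed only by $\gamma$. For a new one the choice is $+M$ at both ends, and it works for both segments.

Each $\psi(\ell)$ is a sum of parallel neurons, one for each breakpoint. Call them a \emph{bundle}. The size of a bundle is odd exactly when the slope of $F_0$ along $\gamma$ changes sign there, and it can be increased by $2$ at will. So we can make the total width equal to $m$. Take $M$ large and then $\rho$ small. The new network is close to $F_0$ on $X$.

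Near $\gamma$ there is a large grid. Its first list consists of all bundles crossing $\gamma$, in order. Its other lists are the bundles around the $n-1$ hyperplanes containing $\gamma$, without their outermost members. Along lines parallel to $\gamma$, the slope changes sign at every vertex by construction. Along the other grid lines, the slopes $\pm M$ of the bundle being crossed dominate all other contributions, so the same is true. The grid is therefore critical. In the same way there is a large critical grid near $\gamma'$.

Every bundle crosses the interior of $\gamma$ or of $\gamma'$, so every hyperplane is interior. The two grids cover all hyperplanes and share more than $\kappa$ of them. Hence the link graph is $(\kappa+1)$-connected.
\end{proof}

\section{Large critical grids occur in random networks}\label{s:random}

In this section $n\ge5$ and $L=\log m$. The letters $c,C$ denote positive constants depending only on $n$. ``With high probability'' means with probability tending to $1$ as $m\to\infty$.

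\subsection{Grids in a random hidden layer}

Call neuron $i'$ a \emph{partner} of neuron $i$ if $|w_i\cdot w_{i'}|\le\frac1{10}$ and $|b_{i'}|\le\frac1{10}$. With high probability the following hold, for all $y,z$ in the ball of radius $2$.
\begin{itemize}
\item[(R1)] Any two neurons have at least $cm$ common partners.
\item[(R2)] The sum of $w_kw_k^T$ over neurons with $\ell_k(y),\ell_k(z)\ge\frac14$ is at least $cm\,\mathrm{Id}$.
\item[(R3)] If $|y-z|\ge m^{-0.9}$, the sum of $w_kw_k^T$ over hyperplanes strictly separating $y$ from $z$ is at least $cm|y-z|\,\mathrm{Id}$. At most $Cm|y-z|$ hyperplanes meet the segment $[y,z]$.
\end{itemize}
These follow from the relative Vapnik--Chervonenkis inequality \cite[Thm.~5.1]{BBL}. For a family of events of bounded VC dimension, it says that with high probability every member of probability $q\ge CL/m$ contains between $mq/2$ and $2mq$ of the neurons. It applies to events defined by boundedly many polynomial inequalities of bounded degree.

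For (R1), take $w$ near a unit vector orthogonal to the two given normals. For (R2) and (R3), fix a unit vector $\xi$ and count the neurons that have the stated property and satisfy $|w\cdot\xi|\ge c$. These events have probability at least $c$ and $c|y-z|$, respectively. To see this, take $w$ near a unit vector orthogonal to $y$ and $z$, tilted slightly towards $y-z$ in the second case.

Fix a neuron and a partner of it, and label them $1$ and $2$. Let $D\subset H_1\cap H_2$ be the $(n-2)$-disc of radius $1/(10n)$ centered at the point nearest the origin. It lies in the ball of radius $1.1$. Let $e_3,\dots,e_n$ be an orthonormal basis of the directions of $D$, and let $\pi$ be the orthogonal projection onto their span.

For $1\le M\le L^3$, a \emph{frame of size $M$} is a basis $\xi_1,\dots,\xi_n$ with $|\xi_j|\le2M$ whose dual basis satisfies
\[
\omega_1=w_1,\qquad\omega_2=w_2,\qquad1\le|\omega_j|\le n,\qquad|\omega_j\cdot y|\le|\omega_j|\ \text{ for }y\in D.
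\]
The \emph{standard frame} $\zeta_1,\dots,\zeta_n$, dual to $w_1,w_2,e_3,\dots,e_n$, has size $1$.

Fix a sufficiently small constant $\eta>0$. Given $y\in D$ and a frame, introduce coordinates $z$ by $x=y+h\sum_jz_j\xi_j$, where $h=1/(4n\tau Mm)$. For $1\le j\le n$ and $-1\le s\le\tau-2$, a neuron is \emph{in position $(j,s)$} if the affine function
\[
|\omega_j|\,\ell/h-(z_j-s)
\]
of $z$ has all its coefficients at most $\eta$ in absolute value. Neurons $1$ and $2$ are in positions $(1,0)$ and $(2,0)$.

Call $y$ a \emph{site} if exactly $n\tau$ hyperplanes pass within $1/m$ of $y$, one in each position. They then form a large grid within distance $1/(2m)$ of $y$, in which $H_1$ and $H_2$ are neither first nor last in their lists.

We allow each neuron to carry a random mark, with the marked neurons independent and identically distributed. For the neurons other than $1$ and $2$, we allow the definition of each position to include a condition on the mark that has conditional probability at least $c$. The frame and these conditions may depend on $y$ and on the marked neurons $1$ and $2$.

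\begin{lemma}\label{l:sites}
Condition on the marked neurons $1$ and $2$. Let $D'\subseteq D$ be a disc of radius $\rho\ge L^{-5}$. With probability at least $1-m^{-3+o(1)}$, the sites occupy at least a fraction $cM^{-C}$ of $D'$.
\end{lemma}

\begin{proof}
Fix $y$ and a position $(j,s)$. A neuron is in this position if $w$ lies in the cap of radius $r=\eta/(2nM)$ about $\omega_j/|\omega_j|$, and $\ell(y)$ lies in a certain subinterval of $[-1/m,1/m]$ of length at least $c/(Mm)$.

That cap contains a cap of radius $cr^2$ on which $|w\cdot y|\le1-1/m$. Indeed, if the center has inner product more than $\frac12$ with $y$ in absolute value, rotate it towards $y^\perp$ by the angle $r/2$. For $w$ in the smaller cap, the required biases lie in $[-1,1]$. So each position has probability at least $cM^{-C}/m$.

A hyperplane passes within $1/m$ of $y$ with probability at most $1/m$. It follows that $y$ is a site with probability at least $cM^{-C}$. Hence the fraction $\Phi$ of $D'$ occupied by sites has $\E\Phi\ge cM^{-C}$.

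Let $\beta_k$ be the fraction of $D'$ within $1/m$ of $H_k$. Changing neuron $k$ changes $\Phi$ by at most the sum of the old and new values of $\beta_k$. For $1\le t\le m\rho$, the inequality $\beta_k>t/(m\rho)$ forces $|\pi w_k|\le C/t$, and then forces $b_k$ into an interval of length $C/t$. So it has probability at most $Ct^{-(n-1)}\le Ct^{-4}$. Therefore
\[
\E\beta_k^2\le m^{-2+o(1)},\qquad\E\beta_k^6\le\E\beta_k^4\le m^{-4+o(1)}.
\]
The Doob martingale of $\Phi$ has differences $\Delta_k$ with $|\Delta_k|\le\beta_k+\E\beta_k$, and the $\beta_k$ are independent. Burkholder's inequality \cite{Burkholder} gives
\[
\E|\Phi-\E\Phi|^6\le C\,\E\Bigl(\sum_k\Delta_k^2\Bigr)^3\le m^{-3+o(1)}.
\]
Markov's inequality finishes the proof.
\end{proof}

The failure probability is small enough for a union bound over all partner pairs and over $O(L)$ choices of disc and frame for each pair.

\subsection{Independent output weights and the proof of Theorem \ref{t:iid}}

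Use the standard frame, no marks, and $D'=D$. Condition on a hidden layer that satisfies (R1)--(R3) and in which sites occupy a fraction at least $c$ of $D$ for every partner pair. We claim that each output has a large critical grid containing a given partner pair with probability at least $c$.

At a site $y$, let $g_0(y)$ be the sum of $a_kw_k$ over the active neurons outside the grid. Let $\mathcal E_y$ be the event that
\[
|g_0(y)\cdot\zeta_j+1|\le\eta\quad\text{and}\quad|a_{j,s}-2(-1)^{s+1}|\le\eta\qquad\text{for all }j,s.
\]
On this event, the slopes along each grid line are close to $-1,+1,-1,\dots$ in turn, so the grid is critical. The vector $g_0(y)$ is Gaussian and independent of the $a_{j,s}$. By (R2), its covariance lies between $cm\,\mathrm{Id}$ and $m\,\mathrm{Id}$. Hence $\Prob(\mathcal E_y)\ge cm^{-n/2}$.

On $\mathcal E_y$, the vector $g(y)=\sum_{\ell_k(y)>0}a_kw_k$ has norm at most $C$. The difference $g(y)-g(z)$ involves only neurons active at exactly one of $y$ and $z$. Condition on their output weights, and apply (R2) to the neurons active at both points. Together with (R3), this gives
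\[
\Prob(\mathcal E_y\cap\mathcal E_z)\le Cm^{-n/2}\,(m|y-z|)^{-n/2}\qquad\text{if }|y-z|\ge m^{-0.9},
\]
and $\Prob(\mathcal E_y\cap\mathcal E_z)\le Cm^{-n/2}$ in all cases.

Let $Y$ be the measure of the set of sites $y\in D$ for which $\mathcal E_y$ occurs. Then $\E Y\ge cm^{-n/2}$. For $n\ge5$, the function $|y-z|^{-n/2}$ is integrable on $D\times D$, and $0.9(n-2)\ge n/2$. So $\E Y^2\le Cm^{-n}$, and $\Prob(Y>0)\ge(\E Y)^2/\E Y^2\ge c$. This proves the claim.

Almost surely every $F_r$ is very generic. By Lemma \ref{l:spec} and Proposition \ref{p:local}, a pair that lies in a large critical grid of some output is matched by a heavy map into the arrangement of any competitor.

The outputs are independent given the hidden layer. If $p\ge C\log m$, then with high probability every partner pair lies in such a grid. By (R1) the graph of partner pairs is $(\kappa+1)$-connected, and Proposition \ref{p:glue}(2) proves (1).

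If $p=1$, the expected fraction of partner pairs lying in such a grid is at least $c$. So with probability at least $c/2$, this fraction is at least $c/2$. There are at least $cm^2$ partner pairs, and Proposition \ref{p:glue}(1) proves (2). \qed

\subsection{The symmetric initialization and the proof of Theorem \ref{t:sym}}

Write the noise as $\epsilon$ times a fixed standard Gaussian vector. After moving the output weights inside $\sigma$, the $k$th doubled neuron becomes
\[
\sigma\bigl(\ell_k+\epsilon\alpha_k+O(\epsilon^2)\bigr)-\sigma\bigl(\ell_k+\epsilon\alpha_k'+O(\epsilon^2)\bigr),\qquad\alpha_k,\alpha_k'\in\A .
\]
Take $\delta_k=\alpha_k-\alpha_k'$ as the mark of neuron $k$. Given the hidden layer, the $\delta_k$ are independent centered Gaussian elements of $\A$, with covariances between $2\,\mathrm{Id}$ and $6\,\mathrm{Id}$.

Let $\epsilon\to0$ with everything else fixed. Near a point of $H_k$ where $\delta_k\ne0$, the two perturbed hyperplanes bound a thin slab. Inside the slab, the doubled neuron has gradient $\sgn(\delta_k)w_k+O(\epsilon)$. Outside it, the gradient is $0$ on the negative side and $\epsilon\nabla\delta_k+O(\epsilon^2)$ on the positive side. So each slab is a steep step, and we need the background slope to oppose the steps. The background is governed by
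\[
g(y)=\sum_{\ell_k(y)>0}\nabla\delta_k .
\]

\emph{Step 1: the background gradient.} The arrangement has polynomially many cells. By (R3) and Gaussian tail bounds, the following hold with high probability for all $k$ and all $y,z$ in the ball of radius $\frac32$:
\[
|\nabla\delta_k|\le L,\qquad|g(y)|\le L\sqrt m,\qquad|g(y)-g(z)|\le\frac{\sqrt m}{2L}\ \text{ if }|y-z|\le L^{-5}.
\]

Fix a partner pair. Take $\lceil L\rceil$ equally spaced points on a diameter of the disc concentric with $D$ of half its radius. A hyperplane not containing this diameter crosses it at most once. So, given the hidden layer, the increments of $g\cdot e_3$ between consecutive points are independent Gaussians. By (R3) their variances are at least $cm/L$. The probability that $|g\cdot e_3|<\sqrt m/L$ at all the points is therefore at most $(C/\sqrt L)^{L-1}$, which decays faster than any power of $m$.

Hence, with high probability, for every partner pair one of these points is the center of a disc $D'$ of radius $L^{-5}$ on which
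\begin{equation}\label{eq:background}
\varsigma\,g(y)\cdot e_3\ge\frac{\sqrt m}{2L}\qquad\text{for a fixed sign }\varsigma .
\end{equation}

\emph{Step 2: a frame adapted to the steps.} For $y\in D$ put $\theta_j=\sgn\delta_j(y)$ for $j=1,2$, and $\theta_j=1$ for $j\ge3$. For each sign $\varsigma$, take $M=L^3$ and
\[
\xi_3=-\varsigma Me_3,\qquad\xi_j=\zeta_j-\varsigma\theta_jMe_3\quad(j\ne3).
\]
The dual basis is $\omega_1=w_1$, $\omega_2=w_2$, $\omega_j=e_j$ for $j\ge4$, and
\[
\omega_3=-\varsigma e_3/M-\sum_{j\ne3}\theta_j\omega_j .
\]
We have $1.9\le|\omega_3|\le n$, and $|\omega_3\cdot y|\le1.2$ on $D$, so this is a frame of size $M$. For the neurons other than $1$ and $2$ in list $j$, impose the mark condition $\theta_j\delta_k(y)\ge1$.

Apply Lemma \ref{l:sites} to all partner pairs, all $\lceil L\rceil$ candidate discs, and both signs. With high probability, sites occupy a fraction at least $L^{-C}$ of every disc $D'$ found in Step 1.

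Also, $|\pi\nabla\delta_1|$ and $|\pi\nabla\delta_2|$ are at least $m^{-0.9}$, except with probability $O(m^{-2.7})$ for each pair. In that case only a fraction $m^{-0.1+o(1)}$ of $D'$ lies within $1/m$ of a zero of $\delta_1$ or $\delta_2$. So with high probability every partner pair has a site $y$ satisfying \eqref{eq:background} at which, for every $j$ and every neuron $k$ in list $j$, the function $\delta_k$ has sign $\theta_j$ throughout the grid.

\emph{Step 3: the perturbed grid is critical.} For small $\epsilon$, the $2n\tau$ perturbed hyperplanes of this site form a large grid. A grid line crossing list $j$ has direction $\xi=\xi_j+\sum_kO(\eta)\xi_k$, up to an error that vanishes with $\epsilon$. Inside a slab of list $j$, the slope in this direction has sign $\theta_j$.

Now consider the parts of the line outside those slabs. A doubled neuron, one of whose hyperplanes contains the line, restricts to $0$ or to $\epsilon\delta_k+O(\epsilon^2)$ there. So the slope is
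\[
\epsilon\bigl(g(y)+O(L)\bigr)\cdot\xi+O(\epsilon^2).
\]
By \eqref{eq:background} and $|g(y)|\le L\sqrt m$, we have $g(y)\cdot\xi_k=-\theta_kM|g(y)\cdot e_3|\,(1+o(1))$ for every $k$. The slope therefore has sign $-\theta_j$. It changes sign at every vertex, so the grid is critical.

The four hyperplanes coming from neurons $1$ and $2$ are interior in this grid. By (R1), with high probability the following holds for all sufficiently small $\epsilon$: every hyperplane of $F_{m,\epsilon}$ is interior, and any two have at least $cm$ common neighbors in the link graph. For each fixed $\epsilon$, the network $F_{m,\epsilon}$ is almost surely very generic. Theorem \ref{t:criterion} and Fatou's lemma complete the proof. \qed

\end{document}
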